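# Rough Mechanisms Can Replace Invariant Children: Minimax Rates for Classification under Partial Invariance

Claude

*Autonomous unpublished manuscript*

## Abstract

The discrete invariant matching property (dIMP) of Goddard and Xiang recovers $L$ class probabilities in an unlabeled test environment from $L-1$ children of the label with invariant conditional means. We determine what is possible with fewer children. We assume that the $d$ conditioning features and the label have a $\beta$-Hölder joint density in each environment, bounded below in training, and that the children have $\gamma$-Hölder conditional means and bounded conditional second moments. For **every** such mean function with at most $L-2$ children, the minimax excess risk is bounded away from zero if $\gamma\ge\beta$. If $\gamma<\beta$, it is at least of order $n^{-1/a}$, where $n$ is the test sample size and $a=2+d/\beta+2\gamma/(\beta-\gamma)$. Conversely, for non-integer $\gamma<\beta$ and enough training data, **one** child attains this rate for any fixed $L$, under a roughness condition that holds on an open and dense set of mean functions. When the means are unknown and uniformly rough, and $N$ labeled samples are available, the minimax excess risk is
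$$\max\{n_*^{-1/a},\,(Nn_*)^{-1/(a+b)}\},\qquad n_*=\min(n,N),\quad b=\frac{d+2\gamma}{\beta-\gamma},$$
up to constants. Our classifier is given a valid choice of children and features, and the parameters of the model class.

## 1 Introduction and Problem Formulation

Suppose that a label $Y^e\in[1:L]$, with $L\ge3$, is observed in a training environment $e=s$ and must be predicted in a test environment $e=t$, where its mechanism has changed. Goddard and Xiang [1] use features $X^e:=X^e_S$ together with $k$ children $Z^e:=X^e_C\in\mathbb R^k$ of the label. Their dIMP rests on the invariance
$$\mathsf E[Z^e\mid X^e=x,\,Y^e=y]=v_y(x),\qquad e\in\{s,t\}.\tag{1}$$
We call the $k\times L$ matrix function $v=(v_1,\dots,v_L)$ the *mechanism*. Averaging over the test label gives
$$\mathsf E[Z^t\mid X^t=x]=\sum_{y=1}^L v_y(x)\,\mathsf P(Y^t=y\mid X^t=x).\tag{2}$$
With normalization, these are $k+1$ equations in $L$ unknowns. The guarantees in [1] take $k=L-1$ and invert the system at every $x$. For smaller $k$, [1, Section 4.2.1] proposes fitting a logistic model, as a heuristic.

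We show that the underdetermined case needs no parametric model if the class probabilities are smoother than the mechanism. The small fluctuations of $v$ between nearby points then supply the missing equations. Throughout, $X^e\in[0,1]^d$, and $\beta$ and $\gamma$ are the smoothness orders of the label distribution and of the mechanism. Let $D:=3\lceil\beta\rceil$.

**Definition 1 (Roughness).** A mechanism $v$ is *$\kappa$-rough on a cube $Q$* of side $\ell_Q$ if
$$\frac1{|Q|}\int_Q|v(x)\eta-P(x)|^2\,dx\ \ge\ \kappa^2\ell_Q^{2\gamma}|\eta|^2\tag{3}$$
for every $\eta\in\mathbb R^L$ with $\sum_y\eta_y=0$ and every $\mathbb R^k$-valued polynomial $P$ of degree at most $D$. It is *$\kappa$-rough* if this holds on all dyadic subcubes of $[0,1]^d$, and *rough* if it is $\kappa$-rough for some $\kappa>0$.

In words, no contrast between the class means is anywhere smoother than order $\gamma$. The order $\gamma$ may be large, so a rough mechanism can have many derivatives.

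**How far can the number of children be reduced?** Under Assumption 1 below, we prove the following.

1. With $k\le L-2$, no mechanism allows a rate faster than $n^{-1/a}$ when $\gamma<\beta$, and none allows consistency when $\gamma\ge\beta$. For conditionally independent children, the same holds when $k<\log_2L$. Both ranges of $k$ are exact (Theorem 1 and Remark 1).
2. For non-integer $\gamma<\beta$, rough mechanisms are open and dense, already for $k=1$ (Proposition 1).
3. For such $\gamma$, we find the minimax rate over $\kappa$-rough mechanisms in both sample sizes, with no logarithmic gap (Theorem 2).

### 1.1 Test Risk and Assumptions

We observe $N$ independent copies of $(X^s,Y^s,Z^s)$ and, independently, $n$ independent copies of $(X^t,Z^t)$. The training law may be a mixture of several environments. Let $g_y(x)$ and $f_y(x)$ be the joint densities of $(X^s,Y^s)$ and $(X^t,Y^t)$. As in [1], a classifier $h$ is a function of $x$. Its excess test risk is
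$$\mathcal E(h):=\int\Big(\max_yf_y(x)-f_{h(x)}(x)\Big)\,dx.$$

**Assumption 1.** Equation (1) holds, and
$$\|v\|_\gamma\le1,\qquad \|f\|_\beta,\ \|g\|_\beta\le M,\qquad g_y\ge 1/M,\qquad \mathsf E\big[|Z^e|^2\mid X^e,Y^e\big]\le M.$$

The noise in the children is otherwise arbitrary and may change with $e$. We take $M$ larger than a constant depending on $k$ and $L$. For $0<\gamma<\beta$, define
$$a:=2+\frac d\beta+\frac{2\gamma}{\beta-\gamma},\qquad b:=\frac{d+2\gamma}{\beta-\gamma},\qquad \varepsilon_{n,N}:=\max\big\{n_*^{-1/a},\,(Nn_*)^{-1/(a+b)}\big\},\tag{4}$$
where $n_*:=\min(n,N)$.

### 1.2 Notation

For $\beta>0$ and $r=\lceil\beta\rceil-1$, let $[u]_\beta$ be the largest $(\beta-r)$-Hölder constant of a derivative of order $r$ of an entry of $u$. The norm $\|u\|_\beta$ is the maximum of $[u]_\beta$ and the sup norms of all derivatives of order at most $r$. We write $|\cdot|$ for Euclidean norm or volume, and $\mathbf 1$ for the all-ones vector.

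The operator $\Pi_\ell$ is the entrywise $L^2$ projection onto functions that are polynomials of degree at most $D$ on each dyadic cube of side $\ell$. Unless stated otherwise, $\lesssim$ and $\asymp$ hide constants depending only on $(d,k,L,\beta,\gamma,M,\kappa)$.

### 1.3 Related Works

The closest work is [1]. Its risk bound involves the inverse of the matrix in (2) and does not cover $k<L-1$. Moment matching under label shift also relies on an invertible matrix [2], and minimax rates for label shift are given in [3]. Sparse joint shift [4, 5] and conditional probability shift [6] allow the label shift to depend on features. Their treatments use rank conditions [5] or a multinomial logistic model [6]. We know of no earlier nonparametric rate for this problem when the matrix has deficient column rank at every point.

Separating a rough signal from a smooth one is a familiar idea elsewhere. It underlies differencing in partially linear models [7] and the analysis of spatial confounding [8, 9], where a constant slope multiplies an observed regressor. Definition 1 is modeled on the Hölder roughness of Hairer and Pillai [10] and on the self-similarity condition of Giné and Nickl [11], who also prove topological genericity. In our problem the coefficients are unknown functions. The regressors are also unknown, and are seen only through a separate noisy sample.

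Our estimator uses split-sample instruments [12]. Our lower bounds use Assouad's method [13] and random signs on small cells, as in [14]. Nesting such cells within larger blocks follows Kennedy et al. [15], who study heterogeneous treatment effects. The role of $\log_2L$ for independent binary measurements is known from latent class models [16].

## 2 Why Can One Child Suffice? A Motivating Example

This section is informal. Take $L=3$, $k=d=1$, $\beta=1$ and $\gamma=1/2$, and suppose first that $v$ is known. Write $\psi(x)$ for the left side of (2) and $p_y(x)$ for the test class probabilities. Then
$$\psi(x+\ell)-\psi(x)=\sum_yp_y(x)\big(v_y(x+\ell)-v_y(x)\big)+O(\ell).$$
The increments of $v$ have size $\ell^{1/2}$. Regressing the increments of $\psi$ on them therefore recovers $p$ with bias of order $\ell^{1/2}$.

Pooling the increments over a block of length $\delta$ adds bias $\delta$ and leaves stochastic error $(n\delta\ell)^{-1/2}$. A single bandwidth $\delta=\ell$ gives error $n^{-1/6}$. The choice $\delta=\ell^{1/2}$ gives $n^{-1/5}$, which is optimal by Theorem 1. With test labels, the rate would be $n^{-1/3}$.

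### Variation 1: With a smooth mechanism

Suppose that $v$ is linear in $x$. The vector $w=(v_2-v_3,\,v_3-v_1,\,v_1-v_2)^\top$ is smooth and satisfies $vw=\mathbf 1^\top w=0$. Adding a small multiple of $w$ to $p$ leaves (2) unchanged. The same vector exists for a rough mechanism, but it is then too irregular to be added to $p$.

### Variation 2: With an unknown mechanism

A cell of side $\ell$ contains about $N\ell^d$ training points. If $N\ell^{d+2\gamma}\ll1$, the fluctuation of $v$ on that cell is buried in noise. Its correlation with the test data can still be accumulated over many cells. This produces the second term in (4).

## 3 Necessary Conditions and Generic Mechanisms

Our first result applies to each mechanism separately.

**Theorem 1.** *Let $\beta,\gamma>0$ and $1\le k\le L-2$. Fix any $v$ with $\|v\|_\gamma\le1$ and reveal it to the learner. There is $c_v>0$ such that, for all $n$ and $N$,*
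$$\inf_{\hat h}\ \sup\ \mathsf E\,\mathcal E(\hat h)\ \ge\ \begin{cases}c_v,&\gamma\ge\beta,\\ c_v\,n^{-1/a},&\gamma<\beta,\end{cases}$$
*where the supremum is over the models with mechanism $v$ that satisfy Assumption 1. If $2^k<L$, the bound also holds when the children are required to be independent given $(X^e,Y^e)$.*

The proof is in Appendix A.2. In its hard instances, the children take finitely many values and their entire conditional law is invariant.

**Remark 1.** Neither range of $k$ can be enlarged. If $k=L-1$, let $v_1,\dots,v_{L-1}$ be the coordinate vectors and $v_L=0$. Then $(Z,\,1-\mathbf 1^\top Z)$ is conditionally unbiased for the one-hot label. If the children are conditionally independent and $2^k\ge L$, let the $v_y$ be distinct constant sign vectors. Then $\prod_i(1+v_{i,y}Z_i)/2$ is conditionally unbiased for $1\{Y=y\}$. In both cases a projection estimator gives the usual rate $n^{-\beta/(2\beta+d)}=o(n^{-1/a})$.

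Definition 1, in contrast, places no restriction on the number of children.

**Proposition 1.** *Let $0<\gamma<\beta$ with $\gamma$ not an integer. For every $k\ge1$, the rough mechanisms are open and dense in the space of $k\times L$ matrix functions with norm $\|\cdot\|_\gamma$.*

The proof, in Appendix A.3, is constructive.

## 4 Methods and Analysis

Let $\gamma<\beta$ and $\varepsilon=\varepsilon_{n,N}$. Let $\delta$ and $\ell$ be the largest powers of two with
$$\delta\le\varepsilon^{1/\beta},\qquad \ell\le\varepsilon^{1/(\beta-\gamma)}.\tag{5}$$
Dyadic cubes of side $\delta$ are called *blocks*, and those of side $\ell$ are called *cells*. Note that $\ell\le\delta$, and $\ell/\delta\to0$ as $\varepsilon\to0$. Put $\nu:=\ell^\gamma\delta^{d/2}$. Since $n_*\varepsilon^a\min\{1,N\varepsilon^b\}=1$,
$$n_*\,\varepsilon^2\nu^2\,\min\{1,\,N\ell^{d+2\gamma}\}\asymp1.\tag{6}$$

### 4.1 Matching at Two Scales

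We estimate the weights $\omega_y:=f_y/g_y$, which satisfy $\|\omega\|_\beta\lesssim1$ and $0\le\omega_y\le M^2$. Fix a block $B$ and a small power of two $\theta<1$, chosen in Proposition 2. Let $\phi_1,\dots,\phi_m:B\to\mathbb R^{k+1}$ consist of

- an orthonormal basis of the range of $\Pi_{\theta\ell}-\Pi_\ell$ in $L^2(B)$, placed in each of the first $k$ coordinates;
- $\ell^\gamma$ times an orthonormal basis of the range of $\Pi_\ell$ in $L^2(B)$, placed in the last coordinate.

Extend these functions by zero outside $B$, and define
$$\Psi(x,z):=\big(\langle\phi_i(x),(z,1)\rangle\big)_{i\le m},\qquad \mathcal Au:=\mathsf E\big[\Psi(X^s,Z^s)\,u_{Y^s}(X^s)\big]$$
for $u:B\to\mathbb R^L$. By (1),
$$\mathsf E\,\Psi(X^t,Z^t)=\mathcal A\omega.\tag{7}$$
With $G:=v\operatorname{diag}(g)$, we also have
$$|\mathcal Au|^2=\big\|(\Pi_{\theta\ell}-\Pi_\ell)(Gu)\big\|^2_{L^2(B)}+\ell^{2\gamma}\big\|\Pi_\ell(g^\top u)\big\|_{L^2(B)}^2.\tag{8}$$

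Let $x_B$ be the center of $B$. Let $q_1,\dots,q_J$ be the monomials in $(x-x_B)/\delta$ of degree less than $\beta$, placed in each of the $L$ coordinates. Set $A:=(\mathcal Aq_1,\dots,\mathcal Aq_J)$.

**Algorithm 1 (Two-scale matching).**

*Input:* the two samples and $(\beta,\gamma,M,\kappa)$.

1. For each block, compute the empirical versions $\hat A_1,\hat A_2$ of $A$ from the two halves of the training sample. Compute the average $\hat\psi$ of $\Psi$ over the test sample.
2. Set $\hat\alpha=(\hat A_1^\top\hat A_2)^{-1}\hat A_1^\top\hat\psi$, or $\hat\alpha=0$ if the matrix is singular. On the block, let $\hat\omega$ be $\sum_j\hat\alpha_jq_j$ with entries clipped to $[0,M^2]$.
3. Let $\hat g_y$ be the empirical projection estimator of $\Pi_\delta g_y$.

*Output:* $\hat h(x)=\arg\max_y\hat\omega_y(x)\hat g_y(x)$.

The next proposition takes the place of pointwise invertibility. It is proved in Appendix A.4.

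**Proposition 2.** *Under Assumption 1 with $\gamma<\beta$, the following hold, with norms taken on $B$.*

*(a) $|\mathcal Au|\lesssim\nu\big(\|u\|_\infty+\ell^{\beta-\gamma}[u]_\beta\big)$.*

*(b) Suppose that $v$ is $\kappa$-rough on at least half of the cells of $B$. If $\theta$ and $\ell/\delta$ are below suitable constants, then $|A\alpha|\gtrsim\nu|\alpha|$ for all $\alpha\in\mathbb R^J$.*

### 4.2 Minimax Risk Bounds

**Theorem 2.** *Let $L\ge3$, $k\ge1$ and $0<\gamma<\beta$, with $\gamma$ not an integer. For sufficiently small fixed $\kappa>0$, let $\mathcal M$ be the class of models that satisfy Assumption 1 with an unknown $\kappa$-rough mechanism. Then, for all $n,N\ge1$,*
$$\inf_{\hat h}\ \sup_{\mathcal M}\ \mathsf E\,\mathcal E(\hat h)\ \asymp\ \max\big\{n_*^{-1/a},\ (Nn_*)^{-1/(a+b)}\big\}.$$
*Algorithm 1 attains the upper bound for every fixed $\kappa>0$.*

The proof is in Appendices A.5 and A.6. We note three consequences.

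**Further children do not improve the rate for a known mechanism.** A learner who knows $v$ can simulate any number of training points. Theorems 1 and 2 therefore give the exact rate $n^{-1/a}$ for each known rough mechanism, for every $k$ from $1$ to $L-2$. The price of the missing equations is the term $2\gamma/(\beta-\gamma)$ in $a$. It tends to zero as $\gamma\downarrow0$ and diverges as $\gamma\uparrow\beta$.

**The required training size is determined.** The rate $n^{-1/a}$ is attainable over $\mathcal M$ if and only if $N\gtrsim\max\{n,n^{b/a}\}$.

**There is a phase transition at equal sample sizes.** For $N=n$, not knowing the mechanism worsens the exponent exactly when $d\gamma>2\beta(\beta-\gamma)$. For example, with $\beta=1$, $\gamma=1/2$ and $d=3$, the rate changes from $n^{-1/7}$ to $n^{-2/15}$.

The upper bound is also generic in a probabilistic sense (Appendix A.7).

**Corollary 1.** *Let $\beta,\gamma$ be as in Theorem 2, $k=1$ and $\|v^0\|_\gamma<1$. Add to $v^0$ the series (11) below, with independent coefficients uniform on $[0,\tau]$, where $\tau>0$ is any sufficiently small number. For almost every resulting mechanism, Algorithm 1 with a sufficiently small $\kappa$ has expected excess risk $O(\varepsilon_{n,N})$ under Assumption 1. The implied constant may depend on the mechanism.*

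## 5 Conclusion and Discussion

Under our assumptions, mean invariance with fewer than $L-1$ children cannot guarantee consistent classification when the mechanism is as smooth as the label distribution. When the mechanism has a lower, non-integer order of smoothness, one child generically suffices, and Theorem 2 gives the minimax rate.

The lower bounds describe what dIMP guarantees in the worst case. A child with a continuous invariant noise law may carry information beyond its mean. Our constants depend on $L$. We have not treated the selection of $(C,S)$, adaptation to unknown $(\beta,\gamma)$, margin conditions, or feature densities less smooth than the class probabilities.

## Appendix A: Proofs

### A.1 Preliminaries

We use two standard facts about Hölder norms [17, Appendix A]. The first is
$$\|uw\|_\beta\lesssim\|u\|_\infty\|w\|_\beta+\|u\|_\beta\|w\|_\infty.$$
The second is that, for $\gamma<\beta$, $\ell\le1$ and compactly supported $w$, convolution with a suitable kernel at scale $\ell$ gives $w_\ell$ with
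$$\|w_\ell-w\|_\infty\lesssim\ell^\gamma\|w\|_\gamma,\qquad \|w_\ell\|_\beta\lesssim\ell^{\gamma-\beta}\|w\|_\gamma.\tag{9}$$

Fix a nonzero smooth function with values in $[0,1]$ and compact support in $(0,1)^d$. Let $\Phi_\delta$ be the sum of its rescaled copies on all blocks. Below, $\sigma$ denotes a $\{\pm1\}$-valued function that is constant on each block, so that $\|\sigma\Phi_\delta\|_\beta\lesssim\delta^{-\beta}$. If $\|w\|_\infty\lesssim1$ and $\|w\|_\beta\lesssim\ell^{\gamma-\beta}$, then (5) and the product inequality give
$$\|\varepsilon\,\sigma\Phi_\delta w\|_\beta\lesssim\varepsilon\,(\delta^{-\beta}+\ell^{\gamma-\beta})\lesssim1.\tag{10}$$

Write $\mathsf H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. This quantity is subadditive over products and cannot increase under data processing. Total variation distance satisfies $\mathrm{TV}\le\mathsf H$.

**Lemma 1.** *Let $\mathbf 1^\top u=0$, and suppose that each $f^\sigma=\mathbf 1/L+\sigma u$ is a density. Let $P_\sigma$ be the law of the data under a model, or a mixture of models, with test density $f^\sigma$. If $\mathrm{TV}(P_\sigma,P_{\sigma'})\le1/2$ whenever $\sigma$ and $\sigma'$ differ on one block, then every learner has expected excess risk at least $\frac14\int\max_y|u_y|$ on average over $\sigma$.*

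*Proof.* At a point $x$, the regrets of any label under the two signs sum to
$$\max_yu_y(x)-\min_yu_y(x)\ge\max_y|u_y(x)|.$$
Let $\sigma,\sigma'$ differ on the block $B$. Integrate over $B$ and against $\min(P_\sigma,P_{\sigma'})$, which has mass at least $1/2$. The two expected regrets on $B$ then sum to at least $\frac12\int_B\max_y|u_y|$. Average over $\sigma$ and sum over blocks. ∎

**Lemma 2.** *For probability measures $\mu_\pm$ and $\mu'_\pm$, let $P_\pm=\frac12(\mu_+\otimes\mu'_\pm+\mu_-\otimes\mu'_\mp)$. Then*
$$\mathsf H^2(P_+,P_-)\le2\,\mathsf H^2(\mu_+,\mu_-)\,\mathsf H^2(\mu'_+,\mu'_-).$$

*Proof.* The divergence $\Delta(P,P')=\int(dP-dP')^2/(dP+dP')$ satisfies $\mathsf H^2\le\Delta\le2\mathsf H^2$. We have
$$P_+\pm P_-=\tfrac12(\mu_+\pm\mu_-)\otimes(\mu'_+\pm\mu'_-).$$
Hence $\Delta(P_+,P_-)=\frac12\Delta(\mu_+,\mu_-)\Delta(\mu'_+,\mu'_-)$. ∎

### A.2 Proof of Theorem 1

Constants in this proof may depend on $v$.

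**The children.** Fix a simplex in $\mathbb R^k$ whose interior contains $[-1,1]^k$. Given $(X,Y)=(x,y)$, let $Z$ be a vertex drawn according to the barycentric coordinates of $v_y(x)$. For the conditionally independent case, instead draw independent $Z_i\in\{\pm2\}$ with means $v_{i,y}(x)$.

In either case, the conditional law of $Z$ is a matrix $K(x)$ with $L$ columns and fewer than $L$ rows. Its columns sum to one, and its entries are $\gamma$-Hölder and bounded below by a positive constant. Use $K$ in both environments and take $g=\mathbf 1/L$. The training law is then the same under all our hypotheses, and a test observation has density $K(x)f(x)$.

**A kernel vector.** Let $r<L$ be the largest rank of $K$ on $(0,1)^d$. Choose a point $x_0$ and an $r\times r$ minor that is nonzero there. Append one more column of $K$, and let $w(x)$ be the vector of signed maximal minors of this $r\times(r+1)$ submatrix, padded with zeros.

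Each entry of $Kw$ is, up to sign, a determinant with a repeated row or a minor of order $r+1$. Thus $Kw=0$, and summing the rows gives $\mathbf 1^\top w=0$. Multiply $w$ by a smooth cutoff that is supported in $(0,1)^d$ and equals one near $x_0$. Then $\|w\|_\gamma\lesssim1$ and $w(x_0)\ne0$.

**The case $\gamma\ge\beta$.** For small $c_0>0$, the densities $\mathbf 1/L\pm c_0w$ satisfy Assumption 1 and give the same data law. Apply Lemma 1 with a single block.

**The case $\gamma<\beta$.** Use (5) with $\varepsilon=n^{-1/a}$, and put $u=c_0\varepsilon\Phi_\delta w_\ell$. Convolution preserves the identity $\mathbf 1^\top w=0$. By (9) and (10), all the $f^\sigma$ satisfy Assumption 1 for small $c_0$. Moreover,
$$|Ku|=c_0\varepsilon\,\Phi_\delta\,|K(w_\ell-w)|\lesssim c_0\varepsilon\ell^\gamma.$$
The entries of $Kf^\sigma$ are bounded below, so changing the sign on one block gives
$$\mathsf H^2(P_\sigma,P_{\sigma'})\lesssim c_0^2\,n\,\delta^d\varepsilon^2\ell^{2\gamma}\lesssim c_0^2.$$
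Fix $c_0$ so that Lemma 1 applies. For large $n$, $|w_\ell|$ is bounded below on a fixed neighborhood of $x_0$, and hence $\int\max_y|u_y|\gtrsim\varepsilon$. The minimax risk is nonincreasing in $n$, which covers the remaining sample sizes. ∎

### A.3 Proof of Proposition 1

We first take $k=1$, so that mechanisms are row vectors. Let $E$ be an $L\times(L-1)$ matrix whose columns form an orthonormal basis of $\mathbf 1^\perp$, and put $D'=\max(D,L)$.

Consider the functions of $x_1$ that are polynomials of degree at most $D'$ on each half of $[0,1]$ and are orthogonal to all polynomials of degree at most $D'$ (cf. [18]). They form a space of dimension $D'+1$. Choose orthonormal elements $\chi_1,\dots,\chi_{L-1}$, and regard them as a column $\chi$ of functions on $[0,1]^d$.

The $\chi_i$ and the monomials of degree at most $D'$ are linearly independent. Hence there are $W_1,\dots,W_{L-1}\in C_c^\infty((0,1)^d)$ that are orthogonal to these monomials and satisfy $\int\chi_iW_j=1\{i=j\}$. Put $W=(W_1,\dots,W_{L-1})E^\top$, so that $W\mathbf 1=0$. Write $\chi_Q$ and $W_Q$ for the copies of $\chi$ and $W$ on a dyadic cube $Q$, with unchanged amplitude.

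For coefficients $|t_Q|\le\tau$, consider the series over all dyadic cubes
$$\sum_Qt_Q\,\ell_Q^\gamma\,W_Q.\tag{11}$$
The terms of side $2^{-i}$ have disjoint supports, so their sum has derivatives of order $j$ of size $O(\tau2^{i(j-\gamma)})$. Let $r=\lfloor\gamma\rfloor<\gamma$. The derivatives of (11) up to order $r$ converge uniformly, and those of order $r$ have increments
$$\lesssim\tau\sum_i\min\big\{2^{i(r-\gamma)},\ |x-x'|\,2^{i(r+1-\gamma)}\big\}\lesssim\tau|x-x'|^{\gamma-r}.$$
Thus (11) has $\gamma$-norm $O(\tau)$.

The next lemma allows sign changes, which we need in Appendix A.6.

**Lemma 3.** *Fix a $\gamma$-Hölder $v^0$, a number $\tau\in(0,1]$ and a dyadic side $\ell\le1$. There are $t_Q\in[0,\tau]$ with the following property. Put*
$$\bar v=v^0+\sum_{\ell_Q>\ell}t_Q\ell_Q^\gamma W_Q,\qquad R=\sum_{\ell_Q\le\ell}t_Q\ell_Q^\gamma W_Q.$$
*For every $\{\pm1\}$-valued $\lambda$ that is constant on each dyadic cube of side $\ell$, the mechanism $v^\lambda=\bar v+\lambda R$ satisfies $\|v^\lambda-v^0\|_\gamma\lesssim\tau$ and is $\kappa_0$-rough. Here $\kappa_0>0$ does not depend on $\ell$ or $\lambda$.*

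*Proof.* The norm bound holds because $v^\lambda-v^0$ has the form (11). Define the square matrix
$$\Gamma_Q(v):=\frac{\ell_Q^{-\gamma}}{|Q|}\int_Q\chi_Q\,vE.$$
Subtracting a Taylor polynomial shows that $\|\Gamma_Q(v)\|\lesssim\|v\|_\gamma$. By Bessel's inequality, the left side of (3) is at least $\ell_Q^{2\gamma}|\Gamma_Q(v)E^\top\eta|^2$. It therefore suffices to bound $|\det\Gamma_Q(v^\lambda)|$ from below.

We have $\Gamma_Q(\ell_Q^\gamma W_Q)=I$. Also $\Gamma_Q(W_{Q'})=0$ if $Q'$ is disjoint from $Q$ or strictly inside it; in the second case $\chi_Q$ is a polynomial of degree at most $D'$ on $Q'$.

Choose the coefficients in order of decreasing side. When $Q$ is reached, $\Gamma_Q(v^\lambda)$ has the form $\Gamma'+t_QI$ if $\ell_Q>\ell$, and $\Gamma'\pm(\Gamma''+t_QI)$ otherwise. The matrices $\Gamma'$ and $\Gamma''$ are already determined and do not depend on $\lambda$. Up to sign, the determinant is one of at most two monic polynomials in $t_Q$ of degree $L-1$.

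The real points within distance $\tau/(4L)$ of their complex roots have total length less than $\tau$. Choose $t_Q\in[0,\tau]$ outside this set. Then $|\det\Gamma_Q(v^\lambda)|\ge(\tau/4L)^{L-1}$ for every $\lambda$. ∎

For density, apply Lemma 3 with arbitrarily small $\tau$ to the first row of a given mechanism. Additional rows only increase the left side of (3).

For openness, Taylor's theorem shows that $(v-v')\eta$ is within $O(\|v-v'\|_\gamma\ell_Q^\gamma|\eta|)$ of a polynomial of degree at most $D$ on $Q$. Every $v'$ close enough to a $\kappa$-rough $v$ is therefore $\kappa/2$-rough. ∎

### A.4 Proof of Proposition 2

On a cell, let $P_v$ and $P_G$ be the Taylor polynomials of degree less than $\gamma$ at its center. Let $P_g$ and $P_u$ be those of degree less than $\beta$. Note that $\|G\|_\gamma\lesssim1$.

**Part (a).** On each cell,
$$|Gu-P_GP_u|\le|(G-P_G)u|+|P_G(u-P_u)|\lesssim\ell^\gamma\|u\|_\infty+\ell^\beta[u]_\beta.$$
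The orthogonal projection $\Pi_{\theta\ell}-\Pi_\ell$ annihilates $P_GP_u$. This bounds the first term of (8). The second term is $\lesssim\nu^2\|u\|_\infty^2$.

**Part (b).** Put $q=\sum_j\alpha_jq_j$. Since $\|q\|_\infty\asymp|\alpha|$, we may assume that $\|q\|_\infty=1$. Let $\varrho=|\mathcal Aq|/\nu$, and write $\|\cdot\|$ for the root mean square over $B$. Below, $o(1)$ tends to zero with $\ell/\delta$, and no implied constant depends on $\theta$.

Let $z=\operatorname{diag}(g)q$, so that $Gq=vz$ and $g^\top q=\mathbf 1^\top z$. Let $\bar z$ be constant on each cell and equal to $z$ at its center. Then
$$\|z-\bar z\|_\infty\lesssim\ell^{\min(\beta,1)}+\ell/\delta=o(1).$$
Write $\bar z=\eta+\zeta\mathbf 1/L$, where $\mathbf 1^\top\eta=0$ and $\zeta=\mathbf 1^\top\bar z$. Since $\Pi_\ell\zeta=\zeta$, the second term of (8) gives
$$\varrho\ge\|\zeta\|-o(1).\tag{12}$$

On each cell,
$$vz-v\bar z=(v-P_v)(z-\bar z)+P_v\operatorname{diag}(g-P_g)q+P_v\big(\operatorname{diag}(P_g)q-\bar z\big).$$
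The first term is $o(1)\ell^\gamma$. The second is $O(\ell^\beta)=o(1)\ell^\gamma$. The third is a polynomial of degree at most $D$.

Let $U$ be the union of the cells of $B$ on which $v$ is $\kappa$-rough. Apply (3) to $v\eta$ on these cells, and Taylor's theorem to $\zeta v\mathbf 1$. This gives
$$\ell^{-\gamma}\|(I-\Pi_\ell)(vz)\|\ge\kappa\|\eta1_U\|-O(\|\zeta\|)-o(1).$$
Taylor expansion of $G$ on cubes of side $\theta\ell$ gives $\|(I-\Pi_{\theta\ell})(Gq)\|\lesssim(\theta\ell)^\gamma$. The first term of (8) therefore yields
$$\varrho\ge\kappa\|\eta1_U\|-O(\|\zeta\|)-O(\theta^\gamma)-o(1).\tag{13}$$
Together, (12) and (13) imply $\|z1_U\|\lesssim\varrho+\theta^\gamma+o(1)$.

A nonzero polynomial vanishes only on a null set. By compactness of the normalized polynomials on the unit cube, there is $c>0$ such that $|q|\ge c$ on at least three quarters of $B$. Since $|U|\ge|B|/2$ and $g_y\ge1/M$, we get $\|z1_U\|\gtrsim1$. Hence $\varrho\gtrsim1$ when $\theta$ and $\ell/\delta$ are small enough. ∎

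### A.5 Proof of Theorem 2: Upper Bound

Since $\mathcal E\le1$, we may assume that $\varepsilon$ is small enough for Proposition 2(b) to apply. Fix a block, and let $\alpha^*$ be the coefficient vector of the Taylor polynomial of $\omega$ at $x_B$. Then $|\alpha^*|\lesssim1$, and Proposition 2 gives
$$\|A\|\lesssim\nu,\qquad\lambda_{\min}(A^\top A)\gtrsim\nu^2,\qquad|\mathcal A\omega-A\alpha^*|\lesssim\nu(\delta^\beta+\ell^{\beta-\gamma})\lesssim\nu\varepsilon.\tag{14}$$

**Variances.** The inner product of $\Psi(x,z)$ with a unit vector equals $\langle\phi(x),(z,1)\rangle$ for some $\phi$ with $\int|\phi|^2\le1$. By Assumption 1, it has bounded second moment in both environments. Each column of $\hat A_1$ or $\hat A_2$ thus has covariance of operator norm $O(1/N)$. The vector
$$\hat r:=\hat\psi-\hat A_2\alpha^*$$
has covariance of operator norm $O(1/n_*)$. By (7), its mean is $\mathcal A\omega-A\alpha^*$.

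Let $\xi_1,\xi_2\in\mathbb R^m$ be independent, with covariances at most $s_1I$ and $s_2I$. Expanding around the means gives
$$\operatorname{Var}\langle\xi_1,\xi_2\rangle\le s_2|\mathsf E\xi_1|^2+s_1|\mathsf E\xi_2|^2+m\,s_1s_2.$$
Here $m\lesssim(\delta/\ell)^d=\nu^2/\ell^{d+2\gamma}$, so (6) implies
$$\frac{\nu^2}{n_*}+\frac m{Nn_*}\lesssim\frac{\nu^2}{n_*}\Big(1+\frac1{N\ell^{d+2\gamma}}\Big)\lesssim\varepsilon^2\nu^4.$$
The matrix $\hat A_1$ is independent of $(\hat A_2,\hat r)$, and $J$ is a constant. Applying the variance bound entrywise and using (14), we obtain
$$\mathsf E\|\hat A_1^\top\hat A_2-A^\top A\|^2\lesssim\varepsilon^2\nu^4,\qquad\mathsf E|\hat A_1^\top\hat r|^2\lesssim\varepsilon^2\nu^4.\tag{15}$$

**The weights.** By (14), (15) and Markov's inequality, the event
$$\|\hat A_1^\top\hat A_2-A^\top A\|\le\tfrac12\lambda_{\min}(A^\top A)$$
has probability $1-O(\varepsilon^2)$. On this event,
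$$|\hat\alpha-\alpha^*|=\big|(\hat A_1^\top\hat A_2)^{-1}\hat A_1^\top\hat r\big|\lesssim\nu^{-2}|\hat A_1^\top\hat r|.$$
The Taylor error of $\omega$ is $O(\varepsilon)$. Clipping cannot increase the error, and it bounds the error off the event. Therefore $\mathsf E\sup_B|\hat\omega-\omega|^2\lesssim\varepsilon^2$.

**The classifier.** The estimator $\hat g$ has bias $O(\delta^\beta)$. It has $O(\delta^{-d})$ coefficients in an orthonormal basis, each of variance $O(1/N)$. By (6),
$$\mathsf E\int|\hat g-g|^2\lesssim\delta^{2\beta}+\frac1{N\delta^d}\lesssim\varepsilon^2.$$
Finally,
$$\mathcal E(\hat h)\le2\int\max_y|\hat\omega_y\hat g_y-f_y|\le2\int\big(M^2|\hat g-g|+M|\hat\omega-\omega|\big).$$
Taking expectations gives $\mathsf E\,\mathcal E(\hat h)\lesssim\varepsilon$. ∎

### A.6 Proof of Theorem 2: Lower Bound

We use one child with values in $\{\pm2\}$ and set any other children to zero. The child's conditional law is determined by its mean. When the mean lies in $[-1,1]$, both probabilities lie in $[1/4,3/4]$. Take $g=\mathbf 1/L$.

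**Construction.** Apply Lemma 3 with $v^0=(1/4,-1/4,0,\dots,0)$ and with $\ell$ from (5). Fix $\tau$ so small that $\|v^\lambda-v^0\|_\gamma\le1/8$ for all $\lambda$, and assume $\kappa\le\kappa_0$. Summing the levels of the series gives
$$v^\lambda\mathbf 1=0,\qquad\|R\|_\infty\lesssim\ell^\gamma,\qquad\|\bar v\|_\beta\lesssim\ell^{\gamma-\beta}.$$
Define
$$w=(\bar v_2-\bar v_3,\ \bar v_3-\bar v_1,\ \bar v_1-\bar v_2,\ 0,\dots,0)^\top,\qquad u=c_0\varepsilon\Phi_\delta w,\qquad \xi=Ru.$$
Then $\mathbf 1^\top w=\bar vw=0$ and $w_3\ge1/4$. By (10), the densities $f^\sigma=\mathbf 1/L+\sigma u$ satisfy Assumption 1 for small $c_0$. They do not depend on $\lambda$, and $X^t$ is uniform under each of them. Furthermore,
$$v^\lambda f^\sigma=\sigma\lambda\xi,\qquad|\xi|\lesssim c_0\varepsilon\ell^\gamma.\tag{16}$$

The mechanism depends on which sample is smaller.

- If $n\le N$, use $v^\lambda$. The training means are $\bar v_y+\lambda R_y$, and the test mean of $Z$ given $X$ is $\sigma\lambda\xi$.
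- If $n>N$, use $v^\lambda-\sigma\lambda\xi\mathbf 1^\top$. The training means are $\bar v_y+\lambda R_y-\sigma\lambda\xi$, and the test mean is zero.

In the second case, the contrasts in (3) are those of $v^\lambda$, so the mechanism is $\kappa$-rough. Also $\sigma\lambda\xi=v^\lambda(\sigma u)$ has $\gamma$-norm $O(c_0)$. All these models therefore belong to $\mathcal M$ for small $c_0$.

Let $P_\sigma$ be the data law when the values of $\lambda$ on the cells are independent uniform signs.

**Poissonization.** Replace the sample sizes by independent Poisson variables with means $n$ and $N$. The law of the sizes is the same under all hypotheses, so total variation distance becomes the average of its values at fixed sizes. These values are nondecreasing in each size. The sizes are at least $(n,N)$ with probability at least $1/4$. Hence the original total variation distance is at most four times the Poissonized one.

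After Poissonization, the data in different cells are independent. We use that $\mathsf H^2$ between two Poisson processes is at most $\mathsf H^2$ between their intensity measures.

**One cell.** Both $\lambda$ and $\sigma$ are constant on a cell. If $n\le N$, let $\mu_\lambda$ be the law of the training data in the cell, and let $\mu'_{\sigma\lambda}$ be the law of the test data there.

If $n>N$, the law of the test data depends on neither sign, so we may discard those data. The training process is the superposition of two independent processes of half the intensity, in which the child has means
$$\bar v_y+2\lambda R_y\qquad\text{and}\qquad\bar v_y-2\sigma\lambda\xi.$$
These means lie in $[-1,1]$ for small $c_0$. Let $\mu_\lambda$ and $\mu'_{\sigma\lambda}$ be the laws of the two processes in the cell.

In both cases, the relevant data in the cell are a function of a draw from $\mu_\lambda\otimes\mu'_{\sigma\lambda}$. The bound on $R$ and (16) give
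$$\mathsf H^2(\mu_+,\mu_-)\lesssim\min\{1,N\ell^{d+2\gamma}\},\qquad\mathsf H^2(\mu'_+,\mu'_-)\lesssim c_0^2\,n_*\varepsilon^2\ell^{d+2\gamma}.$$

**One block.** Changing $\sigma$ on one block affects $(\delta/\ell)^d$ cells. By Lemma 2, subadditivity and (6), the Poissonized laws satisfy
$$\mathsf H^2\lesssim c_0^2\,n_*\varepsilon^2\nu^2\min\{1,N\ell^{d+2\gamma}\}\lesssim c_0^2.$$
For a small constant $c_0$, the original laws are thus within total variation distance $1/2$. Lemma 1 gives excess risk at least $\frac14\int|u_3|\gtrsim\varepsilon$. ∎

### A.7 Proof of Corollary 1

For small $\tau$, the norm bound for (11) gives $\|v\|_\gamma\le1$. Fix $\ell$ and condition on the coefficients of all larger cubes. As in Lemma 3, $\Gamma_Q(v)=\Gamma'+t_QI$ on each cell $Q$, with $\Gamma'$ fixed.

With probability at least $3/4$, the coefficient $t_Q$ is at distance at least $\tau/(8L)$ from every root of $t\mapsto\det(\Gamma'+tI)$. These events are conditionally independent across cells. Each implies $\kappa$-roughness on its cell, for a deterministic $\kappa>0$.

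By Hoeffding's inequality, the probability that some block has fewer than half of its cells $\kappa$-rough is at most
$$\delta^{-d}\exp\big(-(\delta/\ell)^d/8\big).$$
Under (5), each dyadic $\delta$ is paired with boundedly many $\ell$, and $\delta/\ell\asymp\delta^{-\gamma/(\beta-\gamma)}$. These probabilities are therefore summable. By the Borel–Cantelli lemma, almost surely Proposition 2(b) applies on every block for all sufficiently small $\varepsilon$. Appendix A.5 uses roughness only through that proposition, so its bound holds for all such $\varepsilon$. Enlarging the constant covers the remaining sample sizes. ∎
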